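# Stable-Sketch Counts Exactly: Tight Error Probabilities for Heavy Items in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stable-Sketch, due to Li and Patras, tracks heavy items in $m$ rows of $u$ buckets. Its error bound assumes that a heavy item keeps its bucket, and it shows no benefit from additional rows or buckets. We remove this assumption and determine the probability that the unmodified sketch miscounts an item.

Fix $m$, let the stream arrive in random order, and use $(2^m+1)$-wise independent hashing. For an item $f$, put $n=\sum_g\min\{1,V(g)/V(f)\}$, where $V$ denotes frequency. Whenever $n$ and $u/n$ exceed a constant depending on $m$, the probability of any error on $f$ is $\Theta_m(\Phi(n,u))$ for an explicit function $\Phi$. This holds for every frequency vector and stream length. If $(u/n)^{2^{m-2}}\le u$, then $\Phi(n,u)=(n/u)^{2^m-1}$.

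We also sharpen the tail bound for items that do keep their bucket, and show that no unconditional tail bound can vanish as the error grows. Finally, among sketches that store each key in at most one of its $m$ buckets and never move it, no replacement rule improves the worst-case miscount probability by more than a factor depending on $m$.

## KEYWORDS

sketch, heavy items, random-order streams, exact counting, witness trees

## 1 INTRODUCTION

Traffic monitors and web services must count frequent items with little memory and few memory accesses. A common design stores keys and counters in a hashed array and resolves conflicts by decrementing counters at random. Stable-Sketch [1] is such a design, and its authors report errors close to zero on heavy items.

Its main guarantee [1, Theorem 4.2] concerns a heavy item $f$ with frequency $V(f)$ and estimate $\hat V(f)$ in a stream of length $N$:

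$$\Pr\{V(f)-\hat V(f)\ge\lceil\beta N\rceil\}\le\frac{\ln V(f)+\varphi}{\beta N\ln S}.\tag{1}$$

Here $S$ is the stability counter of the bucket of $f$, and $\varphi$ is the Euler–Mascheroni constant. The derivation takes arrivals to be uniformly spread. It also takes $f$ to be recorded from its first arrival onward.

### 1.1 Motivation

Bound (1) leaves three questions open.

(i) **Admission and eviction:** A heavy item can be refused a bucket or lose one. How likely is this?

(ii) **Exact counts:** If $1<S\le V(f)$, the right side of (1) is at least $1/(\beta N)$. The bound then gives no information on whether the count is exact.

(iii) **Memory:** Neither $m$ nor $u$ appears in (1). How much accuracy does an additional row provide?

### 1.2 Contributions

For fixed $m$, random order and $(2^m+1)$-wise independent hashing, we give an **error probability that needs no assumption on admission or eviction** (Theorem 4.1). It is **tight for each frequency vector and each item**, provided that $n$ and $u/n$ are large enough. With the default four rows and $u\le n^{4/3}$, its order is $(n/u)^{15}$.

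In the same model, we obtain a **stronger tail bound** for items that keep their bucket and have frequency at least $N/u$. The $1/t$ decay of (1), where $t=\lceil\beta N\rceil$, gains the factor $\Phi(N/V(f),u)$ (Theorem 4.3). Weaker bounds with explicit constants need only pairwise independent hashing and random placement of $f$ (Theorem 4.4).

We also prove two **limits**. Stable-Sketch can miss an item entirely with probability of order $\Phi$ (Theorem 4.5). No single-copy sketch on the same array, as defined in Section 4.3, has a smaller order of worst-case miscount probability (Theorem 4.6).

To our knowledge, these are the first tight error bounds for Stable-Sketch.

## 2 PROBLEM STATEMENT

Appendix A lists the main symbols. Throughout, $C$ and $c$ are positive constants that depend only on $m$ and may change between occurrences.

**Data Stream:** Item $g$ occurs $V(g)\ge1$ times, and $N=\sum_gV(g)$. In a *random-order* stream, all orderings are equally likely. An i.i.d. stream has this property conditionally on its frequencies. A *heavy hitter* is an item with $V(g)>\theta N$, for a given $\theta\in(0,1)$.

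**Hashing:** The functions $h_1,\dots,h_m$ are independent of each other and of the stream. They are *$q$-wise independent* if each maps any $q$ distinct keys to independent uniform values in $\{1,\dots,u\}$. Distinct items $g,y$ *collide in row $i$* if $h_i(g)=h_i(y)$.

**Error:** For the item $f$ under study, write $\Delta=V(f)-\hat V(f)$. Let $\mathcal R$ be the event that $f$ is recorded at its first arrival and never evicted.

**Competition:** Put

$$\rho=\frac N{V(f)},\qquad n=\sum_g\min\Big\{1,\frac{V(g)}{V(f)}\Big\}.$$

Then $1\le n\le\rho$, and skew can make $n$ much smaller than $\rho$. For frequencies proportional to $k^{-\alpha}$ with $\alpha>1$, the item of rank $k$ has $n\le k\alpha/(\alpha-1)$.

## 3 STABLE-SKETCH AND THE APPROACH

### 3.1 Rationale

At the start of the stream, Stable-Sketch behaves as a multilevel hash table [6], whose occupancy falls doubly exponentially from row to row. A heavy item usually arrives during this phase. Later the table can be completely full, and replacements can put items in any row. The analysis of hash tables therefore does not bound the decrements that follow.

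We trace a decrement backward through the earlier failures that made it possible. Apart from rare fluctuations, every item on this trace has kept pace with $f$ or has drawn an unusually small random number. There are only $O(n)$ such items in expectation, however long the stream is, and they can be identified without looking at the hash functions. We show that an error forces an unlikely collision pattern among at most $2^m$ of them.

### 3.2 Data Structure and Basic Operations

We analyze Algorithm 1 of [1] without changes. Each bucket is initially empty and can hold a key, a value $V$ and a stability $S$.

*Update.* An arrival of $g$ inspects the buckets $B(i,h_i(g))$ for $i=1,\dots,m$. It stops at the first one that is empty or holds $g$.

*Case 1:* An empty bucket becomes $(g,1,1)$.

*Case 2:* In a bucket holding $g$, both counters increase by one.

*Case 3:* If all $m$ buckets hold other items, the arrival *overflows*. It selects the first of these buckets with the least value and draws a uniform *coin* in $[0,1]$. If the coin is below $1/(VS+1)$, the value is decremented. If the value reaches zero, the bucket becomes $(g,1,\max\{S-1,0\})$.

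*Query.* The estimate $\hat V(g)$ is the value stored with $g$, or zero if $g$ is unrecorded. Items with estimates above $\theta N$ are reported.

## 4 MATHEMATICAL ANALYSIS

For real numbers $1\le\nu\le u$, define

$$w_1=\nu,\qquad w_{l+1}=\frac{w_l\max\{w_l,1\}}u,\qquad \Phi(\nu,u)=\prod_{l=1}^m\frac{w_l}u.\tag{2}$$

By induction, $w_l\le\nu$ and $w_l/u\le(\nu/u)^l$. Hence $\Phi(\nu,u)\le(\nu/u)^{m(m+1)/2}$. Moreover, $w_l/u=(\nu/u)^{2^{l-1}}$ as long as all earlier terms are at least one. Thus

$$\Phi(\nu,u)=(\nu/u)^{2^m-1}\quad\text{if }(u/\nu)^{2^{m-2}}\le u.\tag{3}$$

### 4.1 Probability of an Exact Count

**THEOREM 4.1.** *Assume random order and $(2^m+1)$-wise independent hashing. For every frequency vector and every item $f$ with $n\le u$,*

$$\Pr\{\hat V(f)\ne V(f)\}\le C\,\Phi(n,u).$$

*If $C\le n\le u/C$, then also $\Pr\{\hat V(f)\ne V(f)\}\ge c\,\Phi(n,u)$.*

PROOF. Appendices B.1–B.5 prove the upper bound, and Appendix B.7 proves the lower bound. □

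**COROLLARY 4.2.** *In the same model, let $u\ge A\,\theta^{-1-1/(2^m-1)}$ with $A\ge1$. With probability at least $1-CA^{-m(m+1)/2}$, the query returns precisely the heavy hitters, each with its exact frequency.*

PROOF. See Appendix B.5. □

### 4.2 Tail Bounds

**THEOREM 4.3.** *Assume random order, $(2^m+1)$-wise independent hashing and $\rho\le u$. For every integer $t\ge1$,*

$$\Pr\{\mathcal R\text{ and }\Delta\ge t\}\le C\,\Phi(\rho,u)/t.$$

**THEOREM 4.4.** *Assume pairwise independent hashing. Let $f$ occupy a uniformly random set of $V(f)$ positions, and let the other arrivals fill the remaining positions in any fixed order. For every integer $t\ge1$,*

$$\Pr\{\Delta\ne0\}\le1.1\,(m+1)!\,\Big(\frac\rho u\Big)^m,\qquad \Pr\{\mathcal R\text{ and }\Delta\ge t\}\le\frac{2m\rho}{ut}.$$

PROOF. Both theorems are proved in Appendix B.6. □

Since $\Delta=0$ implies $\mathcal R$, we have $\Pr\{\mathcal R\}\ge1/2$ once $u\ge C\rho$. Conditioning on $\mathcal R$, as (1) does, then at most doubles these tail bounds.

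### 4.3 Limits of Improvement

The factor $1/t$ is unavailable without $\mathcal R$.

**THEOREM 4.5.** *Consider $n$ items of equal frequency in random order, with $(2^m+1)$-wise independent hashing and $2^m\le n\le u/(m2^{m+1})$. Each item $f$ satisfies $\Pr\{\hat V(f)=0\}\ge c\,\Phi(n,u)$. Consequently, $\Pr\{\Delta\ge t\}=\Theta_m(\Phi(n,u))$ for all $1\le t\le V(f)$.*

PROOF. See Appendix B.7. □

A *single-copy sketch* uses the same array, with at most one key per bucket. An unrecorded arrival is either dropped or written into one of its $m$ buckets, displacing any occupant. Recorded keys never move. An unrecorded item has estimate zero. The estimate of a recorded item is at most its number of arrivals from its latest insertion onward. Decisions may be randomized and may use the entire past, including the hash values of all items seen so far. Stable-Sketch belongs to this class.

**THEOREM 4.6.** *With fully random hashing, on any stream of $n$ distinct items with $m+1\le n\le u$, every single-copy sketch miscounts at least $c\,n\,\Phi(n,u)$ items in expectation.*

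PROOF. See Appendix B.8. □

On streams with equal frequencies, some item therefore has miscount probability at least $c\,\Phi(n,u)$, which matches Theorem 4.1.

## 5 THE BOUNDS FOR FOUR ROWS

The experiments in [1] use $m=4$. Table 1 evaluates (2) for this choice.

**Table 1: The function $\Phi$ for four rows.**

| Row width | $\Phi(n,u)$ |
|---|---|
| $n\le u\le n^{4/3}$ | $n^{15}/u^{15}$ |
| $n^{4/3}\le u\le n^2$ | $n^{11}/u^{12}$ |
| $u\ge n^2$ | $n^7/u^{10}$ |

By Corollary 4.2, $O(\theta^{-16/15})$ buckets and 17-wise independent hashing count all heavy hitters of a random-order stream exactly with probability 0.99. Theorem 4.4 gives the explicit bounds $132(\rho/u)^4$ and $8\rho/(ut)$.

The constants in Theorems 4.1 and 4.3 are large and unoptimized. These theorems describe scaling and do not give useful numerical values when $u/n$ is small. We report no experiments.

## 6 RELATED WORK

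**Sketches with Replacement:** The closest result is (1). The error bound of HeavyKeeper [2] also assumes that a heavy item stays in its bucket. Cuckoo Heavy Keeper [3, Lemma 5.1] bounds the probability that a heavy hitter is not promoted by $1/(\theta u)$, assuming no fingerprint collisions and enough room for promoted items. Ben Mazziane et al. [4] determine the limiting behavior of Elastic Sketch on i.i.d. streams, including which item eventually holds each bucket. Their heavy part has one hash function, and their error is normalized by a stream length tending to infinity. Our bounds concern interacting rows, finite streams and zero error.

**Other Frequency Guarantees:** Misra–Gries [10] and Space-Saving [11] guarantee error $O(N/k)$ with $k$ counters in any order. ReliableSketch [5] uses doubly exponential thinning across layers to control the errors of all keys, with a tolerance proportional to $N$ at fixed memory. Braverman et al. [12] detect $\ell_2$ heavy hitters in random order. Velusamy and Yu [13] do so when only the heavy items are randomly placed, which is the kind of model used in Theorem 4.4.

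We do not claim optimality among all streaming algorithms. For example, a fully associative dictionary that keeps the first $k$ distinct items miscounts $f$ with probability at most $e^{-k/\rho}$ in random order. It lies outside the class of Theorem 4.6.

**Multiple-Choice Hashing:** Doubly exponential occupancy in multilevel tables is due to Broder and Karlin [6]. Kanizo et al. [9] prove lower bounds relating overflow to memory accesses. Our towers adapt witness trees, as used by Vöcking [7], and the batches in Appendix B.8 follow the lower-bound method of Azar et al. [8]. The main new step is the reduction from the whole process of decrements, evictions and readmissions to a witness of bounded size.

## 7 CONCLUSIONS

For fixed $m$, random order and hashing of constant independence, Stable-Sketch miscounts an item with probability $\Theta_m(\Phi(n,u))$ whenever $C\le n\le u/C$. This order is the best possible in the worst case among single-copy sketches. Sharp constants, and bounds uniform in a growing number of rows, remain open.

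## A DEFINITION OF SYMBOLS

**Table 2: Notation used in the proofs.**

| Symbol | Meaning |
|---|---|
| $L$ | $2^m$ |
| $r_g$, $\mu_g$ | $V(g)/V(f)$ and $\min\{1,r_g\}$ |
| $\rho$, $n$ | $\sum_g r_g$ and $\sum_g\mu_g$ |
| $w_l$, $M_l$ | the sequence in (2), and $\max\{w_l,1\}$ |
| $c_g(s)$ | number of arrivals of $g$ up to and including time $s$ |
| $g\sim y$ | $g$ and $y$ collide in some row |

## B MATHEMATICAL ANALYSIS

### B.1 Invariants

A nonempty bucket never becomes empty. An item enters row $i$ only when its buckets in earlier rows hold other items. Hence an item occupies at most one bucket, and each arrival of a recorded item increments both counters of that bucket. The value is at most the number of arrivals from the item's latest insertion onward. In particular, $\Delta\ge0$, as in [1, Theorem 4.1].

An item *fails* at the first moment when one of its arrivals overflows or its value is decremented. Between its first arrival and its failure, it is the first occupant of its bucket, and both counters equal its number of arrivals. So a failure by overflow can occur only at the first arrival, and an item that never fails is counted exactly.

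We give every arrival an independent coin in advance, whether or not it is used.

### B.2 Collision Patterns

A *tower* $H$ is a set of items with levels in $\{1,\dots,m+1\}$ and with pointers, such that:

- exactly one item, the *root*, has level $m+1$;
- an item of level $i$ has exactly one pointer to an item of level $l$ for each $l<i$, and no other pointers;
- every item except the root is the target of a pointer.

The tower is *realized* if the endpoints of every pointer into level $l$ collide in row $l$, for all $l$. Let $e(H)$ be the number of pointers.

**LEMMA B.1.** *Every tower has $|H|\le L$ and $e(H)\ge m(m+1)/2$. For $1\le\nu\le u$,*

$$\max_H\ \nu^{|H|-1}u^{-e(H)}=\Phi(\nu,u)\ge(\nu/u)^{L-1}.$$

PROOF. Let $a_l$ count the items of level $l$, and let $b_l=1+\sum_{l<i\le m}a_i$ count those of higher level. The possible sequences are exactly those with $1\le a_l\le b_l$ for all $l\le m$. This gives $|H|\le2^m$ and

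$$e(H)=m+\sum_{l\le m}(l-1)a_l\ge m(m+1)/2.$$

By (2), $\nu/u^{l-1}=w_l/\prod_{i<l}M_i$. Therefore

$$\nu^{|H|-1}u^{-e(H)}=u^{-m}\prod_{l\le m}\Big(\frac\nu{u^{l-1}}\Big)^{a_l}=\Phi(\nu,u)\prod_{l\le m}\frac{w_l^{a_l-1}}{M_l^{b_l-1}}.$$

Each factor of the last product is at most one. All factors equal one if, going down from $l=m$, we take $a_l=b_l$ when $w_l\ge1$ and $a_l=1$ otherwise. Taking $a_l=b_l$ throughout gives $|H|-1=e(H)=L-1$, which proves the final inequality. □

Connectivity below refers to subgraphs induced in the graph of the relation $\sim$. A set $Q$ is *critical* if it contains $f$, is connected, and satisfies one of the following:

- $|Q|=L$;
- $|Q|<L$ and $Q$ contains a realized tower.

This property depends only on the hash values of $Q$.

**LEMMA B.2.** *With $L$-wise independent hashing, a fixed set $Q$ of $k\le L$ items is critical with probability at most $C\,\Phi(\nu,u)\nu^{-(k-1)}$, for every $1\le\nu\le u$.*

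PROOF. Suppose that $e$ specified collisions within $Q$ form a forest in each row. They then all occur with probability $u^{-e}$.

If $k=L$, take a union bound over spanning trees with edges labeled by rows. This gives $Cu^{-(L-1)}$, and Lemma B.1 applies.

If $k<L$, specify a tower $H\subseteq Q$, and attach the remaining items one at a time, each by one collision. There are at most $C$ such specifications, and a critical $Q$ satisfies one of them. In each row, the pointers form disjoint stars and the attachments create no cycle. Each specification thus has probability

$$u^{-e(H)-(k-|H|)}\le\Phi(\nu,u)\,\nu^{-(|H|-1)}\nu^{-(k-|H|)}.\qquad\square$$

### B.3 Arrival Times

Generate the random order by giving every arrival an independent uniform time in $[0,V(f)]$. Times and coins are then independent across items. For $T\ge1$ and $x\ge16$, we use two definitions.

- Item $g$ is *$T$-active* if $c_g(\tau)\ge\tau/T$ for some $0<\tau\le V(f)$, or if an arrival of $g$ at some time $\tau$ has a coin below $(T/\tau)^2$.
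- Item $g$ is *$(T,x)$-irregular* if there are $0<s\le\tau\le V(f)$ with $c_g(\tau)\ge\tau/T$ and $s>xT\max\{1,c_g(s)\}$.

The item $f$ is always $T$-active. So is every item that arrives by time $T$.

**LEMMA B.3.** *Item $g$ is $T$-active with probability at most $8T\mu_g$. It is $(T,x)$-irregular with probability at most $30T\mu_ge^{-x/48}$.*

PROOF. Put $a=r_gT$.

Suppose first that $a<1/6$, so that $a=T\mu_g$. If $c_g(\tau)=j\ge\tau/T$, then $c_g(jT)\ge j$. The latter event has probability at most

$$(aj)^j/j!\le(ea)^j\le6a2^{-j}.$$

Summing over $j\ge1$ gives $6a$. The expected number of arrivals with a coin below $(T/\tau)^2$ is at most $r_g\int_0^\infty\min\{1,T^2/\tau^2\}\,d\tau=2a$. This proves the first bound. Irregularity forces $j>x$, so it has probability at most $12a2^{-x}$.

Now suppose that $a\ge1/6$. Then $T\mu_g\ge1/6$, and the first bound is trivial. If $g$ is irregular, then $j=\max\{1,c_g(s)\}$ satisfies $jxT<V(f)$ and $c_g(jxT)\le j$. For each such $j$, the variable $c_g(jxT)$ is binomial with mean $ajx\ge jx/6\ge2j$. By the Chernoff bound, it is at most $j$ with probability at most $e^{-jx/48}$. The sum over $j\ge1$ is at most $5e^{-x/48}$. □

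### B.4 Tracing a Failure

Let $W_x$ be the set of $x^L$-active items. It grows with $x$. Call an item *$x$-bad* if it is $(x^j,x)$-irregular for some integer $0\le j<L$.

**LEMMA B.4.** *Suppose that $f$ fails, and let $x\ge16$. Then $W_x$ contains a critical set, or it contains a connected set of fewer than $L$ items that includes $f$ and an $x$-bad item.*

PROOF. Put $T=x^L$, and let $K$ be the component of $f$ in $W_x$. If $|K|\ge L$, then $K$ has a critical subset of size $L$. We may therefore assume that $|K|<L$ and that $K$ has no $x$-bad item. It suffices to find a realized tower in $K$.

*Step 1: A chain of failures.* We construct items $f_0=f,f_1,\dots$ of $K$, with failure times $\tau_0>\tau_1>\cdots$, such that

$$s\le x^{j+1}\max\{1,c_{f_j}(s)\}\quad\text{for all }s\le\tau_j.\tag{4}$$

For $j=0$, this holds because $c_f(V(f))=V(f)$ and $f$ is not $(1,x)$-irregular. The items of the chain are distinct, so every index satisfies $j\le L-2$.

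If $f_j$ fails by overflow, stop. This happens at its first arrival, so (4) gives $\tau_j\le T$.

Otherwise, an arrival of some item $g$ decrements $f_j$ at time $\tau_j$. Just before this, both counters of $f_j$ equal $v=c_{f_j}(\tau_j)$, and $v\ge\tau_j/x^{j+1}$ by (4). The coin is below $1/(v^2+1)<(T/\tau_j)^2$. Hence $g$ is $T$-active, and $g\in K$.

The selected bucket has the least value. So each occupant $y$ of the $m$ buckets of $g$ has $c_y(\tau_j)\ge v\ge\tau_j/x^{j+1}$, and it too belongs to $K$. Since $y$ is not $(x^{j+1},x)$-irregular,

$$s\le x^{j+2}\max\{1,c_y(s)\}\quad\text{for all }s\le\tau_j.$$

In particular, $y$ first arrived by time $x^{j+2}\le T$. If some occupant failed before $\tau_j$, take it as $f_{j+1}$. Otherwise stop.

When the chain stops, at least one of the following holds.

(a) An item of $K$ overflows by time $T$.

(b) An item $g\in K$ overflows at a moment when all occupants of its buckets belong to $K$, first arrived by time $T$, and have not failed earlier.

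*Step 2: A tower.* Every item that arrives by time $T$ is in $W_x$, so it belongs to $K$ if it collides with an item of $K$. Consequently, during $[0,T]$, no item of $K$ fails before the first overflow of an item of $K$.

Consider the items of $K$ that arrive during $[0,T]$ before any such overflow. Give each of them the row it enters as its level. An item of level $i$ found its bucket in each row $l<i$ occupied by an item of $K$ of level $l$. Let it point to these occupants.

If (a) holds, consider the first overflow of an item of $K$. It is that item's first arrival, so the item has no level yet. Make it the root, pointing to the $m$ occupants of its buckets.

If (a) does not hold, use (b). The $m$ occupants have levels equal to their rows, and each is the first occupant of its bucket. Hence $g$ has never been recorded. An arrival of $g$ by time $T$ would have been recorded, because (a) does not hold. So $g$ has no level yet. Make it the root, pointing to these occupants.

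In both cases, the items reachable from the root form a realized tower in $K$. □

### B.5 Upper Bound on the Miscount Probability

PROOF OF THE UPPER BOUND IN THEOREM 4.1. Suppose that $f$ fails. No item is $x$-bad when $x\ge V(f)$. By Lemma B.4, there is therefore a least $x\in\{16,32,64,\dots\}$ for which $W_x$ contains a critical set $Q_0$.

If $x>16$, apply the lemma with $x/2$. It gives a connected set $Q_1\subseteq W_x$ of fewer than $L$ items, containing $f$ and an $(x/2)$-bad item $z$. The union $Q_0\cup Q_1$ is connected. If it has fewer than $L$ items, it contains the tower of $Q_0$ and is critical. Otherwise, extend $Q_1$ within the union to a connected set of exactly $L$ items. Either way, $z$ lies in a critical subset of $W_x$.

For a triple $(x,Q,z)$ with $f,z\in Q$ and $|Q|\le L$, define events $E_y$ for $y\in Q$. If $y=z$ and $x>16$, let $E_y$ say that $y$ is $(x/2)$-bad. Otherwise, let it say that $y\in W_x$. We have shown that

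$$\mathbf 1\{f\text{ fails}\}\le\sum_{(x,Q,z)}\mathbf 1\{Q\text{ critical}\}\prod_{y\in Q}\mathbf 1_{E_y}.\tag{5}$$

By Lemma B.3, $\Pr\{E_y\}\le\kappa_y\mu_y$, where

$$\kappa_y=Cx^L\quad(y\ne z),\qquad\kappa_z=Cx^Le^{-x/96}.$$

Each $E_y$ depends only on the times and coins of $y$. The factors in each term of (5) are therefore independent. Also, since $\mu_f=1$,

$$\sum_{Q\ni f,\ |Q|=k}\ \prod_{y\in Q}\mu_y\le n^{k-1}.$$

Lemma B.2 with $\nu=n$ now gives

$$\Pr\{f\text{ fails}\}\le C\,\Phi(n,u)\sum_xx^{L^2}e^{-x/96}\le C\,\Phi(n,u).\qquad\square$$

PROOF OF COROLLARY 4.2. Put $\nu=1/\theta$. There are at most $\nu$ heavy hitters, and each has $n\le\nu$. At $u_0=\nu^{1+1/(L-1)}$, equation (3) gives $\Phi(\nu,u_0)=1/\nu$. By Lemma B.1,

$$\Phi(n,u)\le\Phi(\nu,u)\le A^{-m(m+1)/2}/\nu.$$

Take a union bound over the heavy hitters. No other item is reported, because estimates never exceed frequencies. □

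### B.6 Tail Bounds

Fix $t\ge1$. Define

$$p_j=\frac1{(j-1)\max\{2,\,j-t+1\}}\quad\text{if }j-1>t/2,$$

and $p_j=0$ otherwise. There are $\lceil t/2\rceil$ nonzero terms with $j\le t+1$, each at most $1/(2\lceil t/2\rceil)$. The later terms sum to at most $\sum_{k\ge1}1/((k+1)(k+2))=1/2$. Thus $\sum_jp_j\le1$.

For $g\ne f$, let $Y_g$ count the arrivals of $g$ whose coin is below $p_j$, where $j$ is the number of earlier arrivals of $f$. Put $Y=\sum_{g\ne f}Y_g\mathbf 1\{g\sim f\}$.

On $\mathcal R$, the error $\Delta$ is the number of decrements of $f$. Suppose that the $d$-th decrement, with $t/2<d\le t$, occurs after $j$ arrivals of $f$. The value just before it is $j-d+1$, which is at least 2 because $f$ is not evicted. Hence $j-1\ge d>t/2$. The stability is at least $j-1$, so the coin is below $p_j$. Therefore

$$\mathcal R\text{ and }\Delta\ge t\quad\Longrightarrow\quad f\text{ fails and }Y\ge t/2.\tag{6}$$

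PROOF OF THEOREM 4.3. By (6), it suffices to show that $\mathbb E[Y\mathbf 1\{f\text{ fails}\}]\le C\Phi(\rho,u)$.

Let $G_j$ be the length of the time interval on which $c_f=j$, and put $\Gamma=\sum_jp_jG_j$. These intervals are uniform spacings, so

$$\mathbb EG_j^2=\frac{2V(f)^2}{(V(f)+1)(V(f)+2)}\le2.$$

Minkowski's inequality gives $\mathbb E\Gamma^2\le2$.

Let $\mathcal F$ denote the times and coins of $f$. Given $\mathcal F$, the variable $Y_g$ is binomial with mean $r_g\Gamma$ and depends only on the times and coins of $g$. Multiply (5) by $Y$, fix a triple $(x,Q,z)$, and split the sum over $g$.

- If $g\notin Q$, then $(L+1)$-wise independence bounds the probability of $g\sim f$, given the hash values of $Q$, by $m/u$. Together these items contribute an additional factor of at most $m\rho\Gamma/u\le m\Gamma$.
- If $g\in Q\setminus\{f\}$, drop the indicator of $g\sim f$. By Cauchy–Schwarz and $\mu_g=\min\{1,r_g\}$,
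$$\mathbb E[Y_g\mathbf 1_{E_g}\mid\mathcal F]\le\sqrt{(r_g\Gamma+r_g^2\Gamma^2)\kappa_g\mu_g}\le\sqrt{\kappa_g}\,r_g(1+\Gamma).$$

Every other $y\in Q\setminus\{f\}$ contributes $\Pr\{E_y\}\le\kappa_yr_y$. Averaging over $\mathcal F$ contributes $\mathbb E[(1+\Gamma)\mathbf 1_{E_f}]\le C\sqrt{\kappa_f}$. By Lemma B.2 with $\nu=\rho$, the triple contributes at most

$$C\,\Phi(\rho,u)\,\rho^{-(|Q|-1)}\,x^{L^2}e^{-x/192}\prod_{y\in Q}r_y.$$

Since $r_f=1$ and $\sum_yr_y=\rho$, the sum over all triples is at most $C\Phi(\rho,u)$. □

PROOF OF THEOREM 4.4. Write $F=V(f)$. Each gap between or after arrivals of $f$ contains $(N-F)/(F+1)\le\rho$ other arrivals in expectation. Hence $\mathbb EY\le m\rho/u$. Markov's inequality and (6) give the second bound.

For the first bound, write $(z)_k=z(z-1)\cdots(z-k+1)$. Let $Z_v$ count the other arrivals before the $v$-th arrival of $f$, and put $Z_{F+1}=N-F$. Condition on the order.

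A failure by overflow requires $m$ distinct earlier items, one colliding with $f$ in each row. This has probability at most $(Z_1)_mu^{-m}$.

Now consider an arrival of $g\ne f$ preceded by $v\ge1$ arrivals of $f$ and $z$ other arrivals. For $f$ to fail here, three things are necessary:

- the coin is below $1/(v^2+1)$;
- $g$ collides with $f$ in some row;
- in the remaining rows, $g$ collides with distinct items other than $f$, each having at least $v$ arrivals so far.

There are at most $(\lfloor z/v\rfloor)_{m-1}\le(z)_{m-1}/v^{m-1}$ choices for those items. Sum over $Z_v\le z<Z_{v+1}$, using $m(z)_{m-1}=(z+1)_m-(z)_m$. Averaging over the order gives

$$\Pr\{f\text{ fails}\}\le u^{-m}\,\mathbb E\Big[(Z_1)_m+\sum_{v=1}^F\frac{(Z_{v+1})_m-(Z_v)_m}{v^{m-1}(v^2+1)}\Big].$$

The variable $Z_v$ is distributed as the number of $N-F$ uniform points lying below the $v$-th smallest of $F$ further uniform points. The moments of the beta distribution give

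$$\mathbb E(Z_v)_m=\eta\,v(v+1)\cdots(v+m-1),\qquad\eta=\frac{(N-F)_m}{(F+1)\cdots(F+m)}\le\rho^m.$$

This formula also holds for $v=F+1$. The $v$-th numerator thus has expectation $\eta m(v+1)\cdots(v+m-1)\le\eta\,m\,m!\,v^{m-1}$. Since $\sum_{v\ge1}1/(v^2+1)<1.1$, the failure probability is at most $m!(1+1.1m)(\rho/u)^m$. □

### B.7 Lower Bounds for Stable-Sketch

Let $H^*$ attain the maximum in Lemma B.1 for $\nu=n$. Write $k=|H^*|$ and $e^*=e(H^*)$, so that $n^{k-1}u^{-e^*}=\Phi(n,u)$.

Let $P\ni f$ be a set of at most $u/(2mL)$ items, and let $H\subseteq P$ be a copy of $H^*$ with root $f$. Call $H$ *isolated in $P$* if it is realized and its items have no collisions with items of $P$ beyond those implied by the pointers. Given realization, each of the at most $mL|P|$ forbidden collisions has probability $1/u$, by $(L+1)$-wise independence. Therefore

$$\Pr\{H\text{ is isolated in }P\}\ge\tfrac12u^{-e^*}.\tag{7}$$

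Copies on different item sets give disjoint events, because an isolated $H$ is the component of $f$ in $P$.

Suppose that $H$ is isolated and only items of $P$ arrive before $f$. Suppose also that the items of $H$ first arrive in order of nondecreasing level. An item of level $l\le m$ then finds its first $l-1$ buckets held by the targets of its pointers. Its bucket in row $l$ is empty, since it is shared only with items of higher level. By induction, each such item enters the row given by its level, and none fails before $f$ arrives. The first arrival of $f$ therefore overflows.

PROOF OF THE LOWER BOUND IN THEOREM 4.1. Let $D_s$ count the distinct items other than $f$ that arrive by time $s$. It is a sum of independent indicators, with

$$\mathbb ED_{1/2}\ge(1-e^{-1/2})(n-1),\qquad\mathbb ED_1\le n-1.$$

For $n\ge C$, Chebyshev's inequality gives $n/4\le D_{1/2}\le D_1\le2n$ with probability at least $1/2$. Independently, $f$ first arrives in $(1/2,1]$ with probability

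$$\Big(1-\frac1{2V(f)}\Big)^{V(f)}-\Big(1-\frac1{V(f)}\Big)^{V(f)}\ge\frac12-\frac1e>\frac18.$$

So with probability at least $1/16$, the number $D$ of distinct items preceding $f$ lies in $[n/4,2n]$.

Fix such an order, and let $P$ consist of these items and $f$. Since $u\ge Cn$, bound (7) applies. On each set consisting of $f$ and $k-1$ other items of $P$, place one copy of $H^*$ whose levels are nondecreasing in order of first arrival. The first arrival of $f$ overflows through one of these isolated copies with probability at least

$$\frac12\binom D{k-1}u^{-e^*}\ge c\,\Phi(n,u).$$

On this event, the selected bucket has $V,S\ge1$. The arrival is thus dropped with probability at least $1/2$, and then $\Delta\ge1$. □

PROOF OF THEOREM 4.5. Let $F$ be the common frequency, and let $P$ contain all $n$ items. Fix one copy of $H^*$ with root $f$ on each $k$-set containing $f$. By (7), one of these copies is isolated with probability at least $c\Phi(n,u)$. Condition on the hash functions, with such a copy $H$. Items outside $H$ never touch its buckets.

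With probability at least $k^{-(k-1)}$, the first $k-1$ arrivals from $H$ are its nonroot items, once each, in a prescribed order of nondecreasing level. Condition on this too. The remaining arrivals from $H$ are uniformly ordered. Until a decrement occurs in these buckets, $f$ is the only item of $H$ that overflows.

Let $v_j$ be the least number of arrivals among the $m$ targets of $f$ at the $j$-th arrival of $f$. Given the order, the probability that $f$ never causes a decrement is

$$\prod_{j=1}^F\Big(1-\frac1{v_j^2+1}\Big)\ge\exp\Big(-\sum_{j=1}^Fv_j^{-2}\Big).$$

The remaining $F-1$ arrivals of a given target create $F$ gaps, in which its count is $1,\dots,F$. Each gap contains one arrival of $f$ in expectation. Hence $\mathbb E\sum_jv_j^{-2}\le m\pi^2/6$. By Jensen's inequality, $f$ is never recorded with conditional probability at least $e^{-m\pi^2/6}$.

The matching upper bound on $\Pr\{\Delta\ge t\}$ is Theorem 4.1. □

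### B.8 Lower Bound for Single-Copy Sketches

PROOF OF THEOREM 4.6. *Mark* a bucket when an item is written into it at that item's first arrival. Marks are permanent. A first arrival is *wasted* if it does not mark a previously unmarked bucket. Exactly counted items occupy distinct marked buckets at the end. So the number of miscounted items is at least the number of wasted arrivals.

Use (2) with $\nu=n$, up to $w_{m+1}$. The sequence $M_l=\max\{w_l,1\}$ is nonincreasing. Divide the items, in order of first arrival, into $m+1$ batches of size at least $n/(2m+2)$.

We choose constants $\gamma_1\ge\dots\ge\gamma_{m+1}>0$ inductively, depending only on $m$. Let $\mathcal E_l$ be the event that, after the first arrivals of batch $l$, at least one of the following holds.

(i) There are distinct rows $i_1,\dots,i_l$ such that row $i_j$ has at least $\gamma_jM_j$ marked buckets, for each $j\le l$.

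(ii) At least $\gamma_lM_l$ arrivals have been wasted.

Let $\mathcal E_0$ be the sure event, with (i) holding vacuously. We claim that $\Pr\{\mathcal E_l\mid\mathcal E_{l-1}\}\ge c\min\{w_l,1\}$.

Condition on the history through batch $l-1$. Alternative (ii) persists, so assume (i). Let $X$ count the items of batch $l$ that hash to currently marked buckets in all the rows $i_1,\dots,i_{l-1}$. Their hash values are independent of the history. Hence $X$ is binomial, with mean

$$\xi\ge\frac n{2m+2}\prod_{j<l}\frac{\gamma_jM_j}u\ge c\,w_l.$$

By the Paley–Zygmund inequality,

$$\Pr\{X>\xi/2\}\ge\frac{\xi}{4(1+\xi)}\ge c\min\{w_l,1\}.$$

On this event, $X\ge\max\{1,\xi/2\}\ge cM_l$. Each of these $X$ first arrivals is wasted or marks a new bucket in a row outside $i_1,\dots,i_{l-1}$. One of these at most $m+1$ outcomes occurs at least $X/(m+1)$ times. This proves the claim for a small enough $\gamma_l$.

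For $l=m+1$, alternative (i) is impossible. Since $M_l\min\{w_l,1\}=w_l$ and $w_{m+1}=n\prod_{l\le m}(M_l/u)$, the expected number of wasted arrivals is at least

$$c\,M_{m+1}\prod_{l=1}^{m+1}\min\{w_l,1\}=c\,n\prod_{l=1}^m\frac{w_l}u=c\,n\,\Phi(n,u).\qquad\square$$
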